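# On quantum backpropagation with black-box layers, few copies and bounded quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbas et al. showed that all $M$ gradient components of a quantum neural network can be estimated with few input copies, few qubits and nearly linearly many quantum operations, provided a classical computer simulates the layers alongside. We ask how much of this survives when the layers are black boxes that can only be run. For networks on $O(\log M)$ qubits, we prove that constant precision with $T\ge M$ layer calls, $m$ copies and $S$ qubits requires
$$TmS=\Omega(M^2/\log^2M),$$
even with unlimited classical memory and computation. With polylogarithmically many copies and qubits, the quadratic cost of the parameter-shift rule therefore cannot be beaten, up to logarithms. A known input still requires $T^2S=\Omega(M^3/\log^2M)$. We also give an algorithm that matches these bounds at constant precision when width and memory are polylogarithmic, where the optimal cost is $\tilde\Theta(M^2/m+M^{3/2})$. For larger memory, a polynomial gap in $S$ remains.

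## 1 Introduction

Classical backpropagation delivers a whole gradient for about the price of one function evaluation. The usual quantum method, the parameter-shift rule, reruns an $M$-layer circuit for each parameter and so applies about $M^2$ layers. Abbas et al. [1] reduced the quantum cost to nearly linear in $M$ by measuring a few copies of the $n$-qubit input gently as they pass through the network. Their protocol also propagates a classical hypothesis state, at a cost exponential in $n$. They asked whether a computational argument rules out backpropagation scaling when multiple copies are available.

Such scaling is possible for special circuits [2]. For general circuits, about $M^{3/2}$ layer calls suffice, by quantum gradient estimation [3, 4] or weak measurement [5, 6], but these methods use polynomially many qubits in $M$. Shadow tomography is now possible with $\mathrm{polylog}(M)$ copies in any dimension [7, 8]. Li [9] achieves this with a small workspace and in polynomial time, and applies it to gradients. The degree of that polynomial is what matters for backpropagation. The earlier lower bounds that we know count copies under restricted measurements [1, 10], or queries to an entire function or state preparation [3, 4, 11]. They do not address algorithms that reuse states between layers.

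In this work, we prove a tradeoff between time, copies and quantum memory that covers such reuse, for every algorithm that accesses the layers by running them. Within the copy and memory budget of [1], it shows that essentially the whole quadratic saving depends on having a description of the layers. We then show that the tradeoff is tight at small memory, for any number of copies above a polylogarithmic threshold.

| Method | Copies | Qubits | Layer calls |
|---|---|---|---|
| Parameter shift | $M$ | $1$ | $M^2$ |
| Gradient estimation [3, 4] | known input | $M$ | $M^{3/2}$ |
| Weak measurement [5, 6] | $\sqrt M$ | $\sqrt M$ | $M^{3/2}$ |
| [1], with classical simulation of the layers | $1$ | $1$ | $M$ |
| Theorem 6, optimal by Theorem 3 | $m\le\sqrt M$ | $1$ | $M^2/m$ |
| Theorem 6 | $1$ | $S\le M$ | $M^2/\sqrt S$ |

*Table 1. Resources at constant precision and $n=\mathrm{polylog}(M)$, up to polylogarithmic factors.*

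## 2 Backpropagation with black-box layers

We use the network model of [1].

**Definition 1 (Quantum neural network).** Given layers $U_k$ and known Pauli operators $P_k$ on qubits $0,\dots,n$, let
$$\mathcal U(\theta)=e^{i\theta_MP_M}U_M\cdots e^{i\theta_1P_1}U_1,\qquad F(\theta)=\langle0,\varphi|\,\mathcal U^\dagger Z_0\,\mathcal U\,|0,\varphi\rangle .$$
To *estimate the gradient to precision $\varepsilon$* at a given $\theta$ is to output, with probability at least $2/3$, a vector within $\varepsilon$ of $\nabla F(\theta)$ in the infinity norm.

**Definition 2 (Black-box algorithm).** A $(T,m,S)$ algorithm has $S$ qubits and an unlimited classical record. It may load at most $m$ copies of $|\varphi\rangle$, at times of its choosing. It may make at most $T$ calls, each to one $U_k$ or $U_k^\dagger$, possibly controlled. Between calls it applies arbitrary quantum instruments for free. Every choice, including the index $k$, is made from the record.

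## 3 Learning algorithms with bounded quantum memory

**Theorem 3 (Time, copies and memory).** *There is a constant $c>0$ such that the following holds for $M\ge2$, $n\ge25\log_2M+2$, $T\ge M$ and $m\ge1$. If a $(T,m,S)$ algorithm estimates the gradient at $\theta=0$ to precision $1/2$ for all layers and inputs, then*
$$T\,m\,\min\{S,T/M\}\ \ge\ cM^2/\log^2M .$$
*If it need only succeed on the known input $|0\rangle^{\otimes n}$, then*
$$T^2\min\{S,T/M\}\ \ge\ cM^3/\log^2M .$$

Taking $n=\Theta(\log M)$ gives the following.

**Corollary 4 (A quadratic barrier).** *Fix $\gamma>0$. If a black-box algorithm reaches precision $1/2$ with $\mathrm{poly}(n,\log M)$ copies and qubits and $M^{2-\gamma}f(n)$ calls, then $f(n)=2^{\Omega(n)}$.*

**Remark 5 (The role of the hypothesis state).** At this width, the quantum resources of the protocol in [1] satisfy $TmS=\tilde O(M)$. There is no conflict, because its classical part reads the layers. Theorem 3 says that any replacement which only runs them loses a factor $\tilde\Omega(M)$ in this product.

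### 3.1 A hard network

Take $B$ blocks of $L$ observables, where $8BL\le M$. Put $D=M^{24}$, $p=M^{-12}$ and $N=pD$. The data register consists of qubit 1 and a label register containing orthonormal vectors $|0\rangle$ and $|b,\ell\rangle$, for $b\in[B]$ and $\ell\in[D]$.

Independently for each block, draw $x_b\sim\mathcal N(0,I_L)$. Then give each label, independently, a codeword $c_{b\ell}\sim\mathcal N(x_b,I_L)$ and a number $\xi_{b\ell}$. This number is a uniform complex phase with probability $p$, in which case the label is *occupied*, and is zero otherwise. Let
$$|\psi_0\rangle=|0\rangle,\qquad |\psi_b\rangle\propto\sum_\ell\xi_{b\ell}|b,\ell\rangle,\qquad W_b=I-(|\psi_b\rangle-|\psi_{b-1}\rangle)(\langle\psi_b|-\langle\psi_{b-1}|),$$
taking $|\psi_b\rangle=|b,1\rangle$ if no label is occupied. Thus $W_b$ exchanges $\psi_{b-1}$ and $\psi_b$. The *table* $C_{bk}$ flips qubit 1 when the label register holds an occupied $|b,\ell\rangle$ with $c_{b\ell k}<0$.

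The first layer is a Hadamard gate on qubit 0. Block $b$ applies $W_b$, followed by $C_{b1},C_{b1},\dots,C_{bL},C_{bL}$. For $b\ge2$, the unitary $W_b$ is split into $L$ layers, called *shares*, which are Haar random subject to their product. In the unknown-input version we omit $W_1$ and take $|0\rangle|\psi_1\rangle$ as the input. In the known-input version, $W_1$ has $\lfloor M/2\rfloor$ shares. Any remaining layers are identities.

Following the reduction in [1], every generator is $Y_0Z_1$. Since $i[Z,Y]=2X$, each gradient component at $\theta=0$ equals $2\langle Z_1\rangle$ just after its layer. After the first $C_{bk}$, this is twice the mean of $\operatorname{sign}(c_{b\ell k})$ over the occupied labels.

### 3.2 Why memory matters

An algorithm can read a block by measuring a few labels, but this spoils those copies for later blocks. If $B\gg m$, most blocks must be read without consuming a copy. We show that this takes $\tilde\Omega(L/S)$ calls to $W_b$ or $W_{b+1}$. Each costs $L$ layer calls, so $T=\tilde\Omega(BL^2/S)$.

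The difficulty is that the classical record is unbounded, and can steer all later measurements. We handle it by exchanging the many codewords that the algorithm meets over time for one shared collection of $\tilde O(S)$ Gaussian samples. Reverse hypercontractivity, applied along a binary tree of time intervals, justifies the exchange.

The hidden codewords are inspired by fingerprinting bounds in differential privacy [12]. We also adapt oracle recording [13, 14] and the time slicing used in time–space tradeoffs [15]. Reverse hypercontractivity has been used for converse bounds in [16]. The full proof is in Appendix A.

## 4 Reusing copies without a hypothesis state

In this section and Appendix B, $\tilde O$ hides factors polynomial in $n$, $\log M$ and $1/\varepsilon$.

**Theorem 6 (Black-box backpropagation).** *For positive integers $m,s$ with $2ms\le M$, the gradient can be estimated to precision $\varepsilon$ with $\tilde O(m)$ copies, $\tilde O(s)$ qubits and*
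$$\tilde O\!\left(mM+\frac{M^2}{m\sqrt s}\right)$$
*layer calls. The other gates and the classical running time obey the same bound.*

The algorithm divides the network into $m$ blocks. In each block it measures a few gradient components directly, and builds a Hamiltonian that penalizes departures from them. Low-energy states then have nearly correct values for most other components, as in Aaronson's learning theorem [17]. We read these values by protective measurement [18], modified to preserve a Gibbs state [19]. That state is never prepared. Its invariance limits heating, however often the copies are reused. Boosting [20] makes every component accurate.

The closest precedent is Li's protection of a learned squared loss [9]. Gibbs-preserving measurements have also been used to read thermal states [21]. Appendix B contains the proof.

Taking $s=1$ and at most $\sqrt M$ blocks, and comparing with Theorem 3, gives a tight bound.

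**Corollary 7 (Optimal cost at small memory).** *Fix $\varepsilon\le1/2$ and let $25\log_2M+2\le n\le\mathrm{polylog}(M)$. Suppose that $m$ and $S$ exceed a suitable polylogarithmic threshold and that $S\le\mathrm{polylog}(M)$. Then the optimal number of black-box layer calls is*
$$\tilde\Theta\big(M^2/m+M^{3/2}\big).$$

## 5 Discussion

With black-box layers and small quantum memory, a copy can be reused for many gradient components, but each factor saved in copies below $\sqrt M$ is paid for in time. More memory provably helps. At polylogarithmic width and copy count, the cost lies between $\tilde\Omega(M^2/S)$ and $\tilde O(M^2/\sqrt S)$ for $S\le M$. We have not closed this gap.

Our hard layers are general unitaries on $O(\log M)$ qubits, each counted as one call. The lower bound does not cover algorithms that inspect gate lists, layers promised to be few-qubit gates, or unit-cost calls to a superposition of layer indices. Within the gate model, any general method with backpropagation scaling must use the structure of its layers.

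## Appendix A. Proof of Theorem 3

### A.1 Reduction to the blocks

In the known-input case, define $m=\lceil3T/M\rceil$. It then suffices to prove the first inequality in both cases. We may assume that $M$ is large, $T\le M^2$ and $m\le M/800$, since the inequality is otherwise immediate. Set
$$B=100m,\qquad L=\lfloor M/8B\rfloor,\qquad q_0=\lceil1000T/M\rceil,\qquad r=\min\{S,q_0\}.$$

To simulate the shares of $W_b$, choose one position uniformly, draw the other shares independently from Haar measure, and solve for the chosen one. A call to that share uses one call to $W_b$, and the others are free. The joint law of the shares does not depend on the chosen position. An unknown input is simulated by one call to $W_1$.

We obtain an $S$-qubit algorithm making at most $T'=2M^2$ calls to the $W_b$ and the tables. In expectation it calls $W_1$ at most $m$ times, and the other $W_b$ at most $T/L$ times in total. We condition on the randomness of this simulation and average over it at the end.

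Call $W_b$ and $W_{b+1}$ *active* for block $b$. For uniform $b\in\{2,\dots,B\}$, the expected number of active calls is at most $2T/(L(B-1))\le33T/M$. It exceeds $q_0$ with probability at most $0.033$.

For a complete record $h$, let $A_{h,b}$ be the set of $x_b$ such that, for every $k$, half the reported gradient component at the first $C_{bk}$ is within $1/2$ of $\operatorname{erf}(x_{bk}/\sqrt2)$. The latter quantities are independent and uniform on $[-1,1]$, so
$$\Pr[x_b\in A_{h,b}]\le2^{-L}\quad\text{for each fixed }h. \tag{1}$$
They are also the means of $\operatorname{sign}(c_{b\ell k})$. By Hoeffding's inequality, success implies $x_b\in A_{h,b}$ except with probability $o(1)$.

Refine the instruments so that each outcome has one Kraus operator, and let $\phi_h\in\mathbb C^{2^S}$ be the unnormalized final vector. For fixed $x$, regard $\phi=(\phi_h)_h$ as a unit vector in $L^2$ of the variables $\xi,c$. Let $\mathsf E_b$ average over these variables in block $b$. This is an orthogonal projection.

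Let $\mathcal G_b$ consist of the records with $x_b\in A_{h,b}$ and at most $q_0$ active calls. Membership depends only on $h$ and $x$, so Pythagoras' theorem gives
$$0.63-o(1)\le\mathbb E_{b,x}\|(1-\mathsf E_b)\phi\|^2+\mathbb E_{b,x}\sum_{h\in\mathcal G_b}\|\mathsf E_b\phi_h\|^2. \tag{2}$$
The first term measures consumption of copies. The second measures success without consumption.

### A.2 Recording the labels

Fix a block and drop its index. Put $e_\ell=\xi_\ell/\sqrt p$ and $e^\Lambda=\prod_{\ell\in\Lambda}e_\ell$. A vector is *regular of degree at most $t$* if it has the form
$$v=\sum_{|\Lambda|\le t}e^\Lambda v_\Lambda,$$
where $v_\Lambda$ depends on this block only through the codewords of $\Lambda$. The random phases make the terms orthogonal.

Regard $|\psi\rangle$ as the isometry that fills the label register. Define *ideal* versions of it and its adjoint by
$$\mathsf Av=D^{-1/2}\sum_{\Lambda,\ \ell\notin\Lambda}e^{\Lambda\cup\ell}|\ell\rangle v_\Lambda,\qquad \mathsf A^*v=D^{-1/2}\sum_{\Lambda,\ \ell\in\Lambda}e^{\Lambda\setminus\ell}\,\mathbb E_{c_\ell}\langle\ell|v_\Lambda .$$
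An ideal $W$ is obtained by these substitutions. On the term $\Lambda$, an ideal table treats exactly the labels in $\Lambda$ as occupied. All these maps preserve regularity.

**Lemma 8 (Recording).** *On a regular vector $v$ of degree at most $t\le T'$, a call and its ideal version differ by $O(M^{-5})\|v\|$.*

*Proof.* Take $\|v\|=1$. Let $N'$ count the occupied labels and put $\tilde\psi=D^{-1/2}\sum_\ell e_\ell|\ell\rangle$. Then $\|\psi-\tilde\psi\|\le|1-N'/N|$. Weighting by $|e^\Lambda|^2$ conditions on $\Lambda$ being occupied, so
$$\|(1-N'/N)v\|^2\le1/N+t^2/N^2. \tag{3}$$
We may therefore use $\tilde\psi$ in place of $\psi$.

The terms of $|\tilde\psi\rangle v-\mathsf Av$ have $\ell\in\Lambda$. They are orthogonal, with total squared norm at most $t/(pD)$.

In $\langle\tilde\psi|v-\mathsf A^*v$, the terms with $\ell\notin\Lambda$ have distinct phase characters and total squared norm at most $1/D$. The others are
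$$D^{-1/2}e^{\Lambda\setminus\ell}\big(|e_\ell|^2\langle\ell|v_\Lambda-\mathbb E_{c_\ell}\langle\ell|v_\Lambda\big).$$
Different sets $\Lambda\setminus\ell$ give different characters. For the same set, different labels $\ell$ give conditionally independent, centred variables. These terms are thus orthogonal, with total squared norm at most $1/(pD)$.

Finally, a table errs only on an occupied label outside $\Lambda$, which gives squared error at most $4p$. ∎

Idealize all blocks at once. The final vector $v$ satisfies $\|v-\phi\|=O(M^{-3})$. Only $W_1$ can raise the total degree $\sum_b|\Lambda_b|$, and by at most one per call. Also, $1-\mathsf E_b$ selects exactly the terms with $\Lambda_b\ne\emptyset$. If $m(h)\le T'$ counts the calls to $W_1$, it follows that
$$\sum_b\|(1-\mathsf E_b)v\|^2\le\sum_hm(h)\|v_h\|^2 .$$
Replacing $v$ by $\phi$ changes each side by $o(1)$. Hence the first term of (2) is at most $m/(B-1)+o(1)<0.02$.

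### A.3 Memory limits the number of labels that can be returned

From now on, fix $b$ and all data of the other blocks.

**Lemma 9 (Returning labels).** *Suppose that, for a fixed record so far, the memory vector $v$ is regular with all terms of degree $j=S+1\le T'$. Let $K_h$ be the Kraus operators of the rest of the real algorithm. Then*
$$\sum_h\|\mathsf E_bK_hv\|^2=O(1/N)\|v\|^2 .$$

*Proof.* By (3), the event $N'<N/2$ carries an $O(1/N)$ fraction of $\|v\|^2$. By Jensen's inequality, we may condition on the codewords and on an occupied set with $N'\ge N/2$. Only the phases remain random. Write $v=\sum_\Lambda\xi^\Lambda u_\Lambda$ and $\hat K_h(\Lambda)=\mathbb E[\xi^\Lambda K_h]$. Cauchy–Schwarz gives
$$\sum_h\|\mathbb EK_hv\|^2\le\Big(\sum_\Lambda\|u_\Lambda\|^2\Big)\sum_{h,\ |\Lambda|=j}\|\hat K_h(\Lambda)\|_F^2. \tag{4}$$

Each call has the form $O_t+G_t\langle\psi|$, where $\|G_t\|\le\sqrt2$ and neither $O_t$ nor $G_t$ contains a conjugated phase. Expand every bra as $N'^{-1/2}\sum_\ell\bar\xi_\ell\langle\ell|$. A term contributes to $\hat K_h(\Lambda)$ only if each label in $\Lambda$ appears in some bra.

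Group these terms by the last times $t_1<\dots<t_j$ at which the labels $\ell_1,\dots,\ell_j$ of $\Lambda$ appear. A group sums to $N'^{-j/2}\bar\xi^\Lambda K_h^{\mathbf t,\boldsymbol\ell}$, where:

- call $t_a$ is replaced by $G_{t_a}\langle\ell_a|$;
- in every other call $t$, the bra loses its components $\ell_a$ with $t_a<t$.

Calls of the second kind have norm at most $1+\sqrt{2j/N'}$. Nothing before time $t_a$ depends on $\ell_a$. We can therefore sum over outcomes and labels backwards in time, obtaining, for each unit vector $z$,
$$\sum_{h,\boldsymbol\ell}\|K_h^{\mathbf t,\boldsymbol\ell}z\|^2\le2^j\big(1+\sqrt{2j/N'}\big)^{2T'}\le2^{j+1}.$$
There are at most $T'^j$ groups for each $\Lambda$, and at most $T'^j$ choices of $\mathbf t$. Apply Cauchy–Schwarz to the groups and sum over a basis of $2^S$ vectors $z$. The last sum in (4) is at most
$$2^{S+1}(2T'^2/N')^j\le(8T'^2/N)^{S+1}=O(1/N).\qquad∎$$

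Stop the algorithm if it attempts more than $q_0$ active calls. Append idle ones, with control projector zero, until there are exactly $q=r2^d$, where $q_0\le q<2q_0$. This does not affect $\phi_h$ for $h\in\mathcal G_b$.

Idealize block $b$ only, and delete terms of degree greater than $r$ after every call. If $r=q_0$, nothing is deleted. Otherwise $r=S$ and Lemma 9 applies to each deleted part. Let $\alpha_h$ be the final degree-zero term. Telescoping with ideal prefixes and real suffixes, Lemmas 8 and 9 give
$$\sum_h\|\mathsf E_b\phi_h-\alpha_h\|^2=o(1), \tag{5}$$
uniformly in $x$ and the other blocks.

### A.4 An inequality for samples with limited overlap

We use two standard facts. Let $X,Y$ be jointly Gaussian vectors with independent coordinate pairs, each of correlation $\rho$. Then
$$\|\mathbb E[f(Y)\mid X]\|_{1+\rho^{-2}}\le\|f(Y)\|_2 \tag{6}$$
by hypercontractivity [22]. Write $\mathbb G[Z]=\exp\mathbb E\ln Z$ for the geometric mean. If $\rho^2=1/2$ and $f\ge0$, reverse hypercontractivity [23] gives
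$$\mathbb G\big[\mathbb E[f(Y)\mid X]\big]\ge\big(\mathbb E\sqrt{f(Y)}\big)^2. \tag{7}$$

**Lemma 10 (Limited overlap).** *Consider $2^d$ time segments and a fixed set of particles, each alive during an interval of segments. Suppose that at most $r$ are born in any segment and at most $r$ cross any boundary. Given $x\sim\mathcal N(0,I_L)$, let their codewords $c$ be independent samples from $\mathcal N(x,I_L)$.*

*Let $p_j(h_j\mid h_{<j},c)$ be subprobability distributions that do not depend on $x$ and use only the codewords alive in segment $j$. If $\Pr[x\in A_h]\le2^{-L}$ for every $h$, then*
$$\mathbb E_x\sum_h\mathbf 1[x\in A_h]\Big(\mathbb E_c\prod_j\sqrt{p_j}\Big)^2\le2^{-L/(4R+1)},\qquad R=r(d+1).$$

*Proof.* Place the segments at the leaves of a complete binary tree. Assign each particle to the lowest node whose interval contains its lifetime. Each node receives at most $r$ particles, and $p_j$ uses only those on the path from the root to leaf $j$.

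Draw $R$ independent vectors $g_{a,i}\sim\mathcal N(x,I_L/2)$, for $0\le a\le d$ and $i\le r$. Simulate the codeword of the $i$th particle at *every* node of depth $a$ by $g_{a,i}$ plus fresh $\mathcal N(0,I_L/2)$ noise. Let $Y_h(g)$ be the mean of $\prod_jp_j$ over this noise. It is a function of $g$ alone, and $\sum_hY_h(g)\le1$. We claim that, for fixed $x$ and $h$,
$$\Big(\mathbb E_c\prod_j\sqrt{p_j}\Big)^2\le\mathbb G[Y_h(g)]. \tag{8}$$

For a node $u$ of depth $a$, fix the codewords at its strict ancestors. Let $Z_u$ be the true mean of $\prod\sqrt{p_j}$ over its leaves, and let $Y_u$ be the simulated mean of $\prod p_j$. We prove $\mathbb G[Y_u]\ge Z_u^2$ by induction. At a leaf this is (7), since $g_{a,i}$ and the simulated codeword have squared correlation $1/2$.

If $u$ has codewords $c_u$ and children $u',u''$, then $Y_u=\mathbb E_{c_u\mid g_a}[Y_{u'}Y_{u''}]$. The geometric mean is concave, and it is multiplicative even for dependent variables. Thus
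$$\mathbb G_{g_{>a}}[Y_u]\ \ge\ \mathbb E_{c_u\mid g_a}\big[\mathbb G[Y_{u'}]\,\mathbb G[Y_{u''}]\big]\ \ge\ \mathbb E_{c_u\mid g_a}\big[Z_{u'}^2Z_{u''}^2\big].$$
Taking the geometric mean over $g_a$ and applying (7) completes the induction, and proves (8).

By Jensen's inequality, the right side of (8) is at most $(\mathbb E[\sqrt{Y_h}\mid x])^2$. The average $\bar g$ of the $R$ vectors is a sufficient statistic for $x$, and $\rho^{-2}=1+1/(2R)$ for this pair. Apply (6) to $\mathbb E[\sqrt{Y_h}\mid\bar g]$, together with Hölder's inequality:
$$\mathbb E_x\Big[\mathbf 1[x\in A_h]\big(\mathbb E[\sqrt{Y_h}\mid x]\big)^2\Big]\le\Pr[x\in A_h]^{1/(4R+1)}\,\mathbb EY_h .$$
Summing over $h$ finishes the proof. ∎

### A.5 Completing the proof

An ideal active call, with control projector $\Pi$ and fixed neighbouring state $\psi'$, is a sum of four terms:
$$\big(I-\Pi|\psi'\rangle\langle\psi'|\big)+\Pi\,\mathsf A\langle\psi'|+\Pi|\psi'\rangle\mathsf A^*-\Pi\,\mathsf A\mathsf A^* .$$
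Expand $\alpha_h$ accordingly. A *pattern* selects one term at each active call, and pairs every $\mathsf A$ with the later $\mathsf A^*$ that removes its label. Each pair is a particle. There are at most $(4q)^q$ patterns, and the deletion rule retains those with at most $r$ particles alive between calls.

Each particle contributes $D^{-1}\sum_\ell$ and an expectation over its own independent codeword. Hence $\alpha_h$ is a sum over patterns of an average, over labels, of vectors $\mathbb E_c[K_h(c)z_0]$. Here $z_0$ is the initial memory, and assignments giving two simultaneously alive particles the same label contribute zero.

For a fixed pattern and labels, $K_h(c)$ is obtained by replacing $\mathsf A$ and $\mathsf A^*$ with basis kets and bras. Every call is then a contraction, and tables use only living codewords.

Cut time into $2^d$ segments of $r$ active calls, and factor $K_h=K_{h_{2^d}}\cdots K_{h_1}$. Given the earlier record, $\sum_{h_j}K_{h_j}^\dagger K_{h_j}\le I$. So
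$$p_1=\|K_{h_1}z_0\|^2,\qquad p_j=2^{-S}\|K_{h_j}\|_F^2\quad(j>1)$$
are subprobability distributions as in Lemma 10. Either $d=0$ or $r=S$, and in both cases
$$\|K_hz_0\|^2\le2^q\prod_jp_j .$$
Apply Cauchy–Schwarz over patterns, Jensen's inequality over labels, and Lemma 10 with (1). This yields
$$\mathbb E_{x_b}\sum_{h\in\mathcal G_b}\|\alpha_h\|^2\le(4q)^{2q}\,2^q\,2^{-L/(4r(d+1)+1)}. \tag{9}$$

Both $d$ and $\log q$ are $O(\log M)$. If $L\ge Cq_0r\log^2M$ for a large constant $C$, then (5) and (9) make the second term of (2) equal to $o(1)$. The first is below $0.02$, a contradiction. Therefore
$$\frac M{1600m}\le L<Cq_0r\log^2M,$$
which proves Theorem 3. ∎

## Appendix B. Proof of Theorem 6

Notation here is independent of Appendix A. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$.

### B.1 Gradients as observables

We use a variant of the Hadamard test in [1]. Let $\mathcal U_k$ denote the first $k$ parameterized layers, and set
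$$|\psi\rangle=\frac{|0\rangle|0,\varphi\rangle+|1\rangle\,\mathcal U^\dagger Z_0\,\mathcal U|0,\varphi\rangle}{\sqrt2},\qquad E_k=Y\otimes\mathcal U_k^\dagger P_k\,\mathcal U_k .$$
Differentiation gives $\partial_kF=2x_k$, where $x_k=\langle\psi|E_k|\psi\rangle$.

Split the indices into $m$ blocks of length $L=\lceil M/m\rceil\ge2s$, padding if necessary. Preparing $\psi$ and advancing it to a block costs $O(M)$ calls. On a batch of copies, write $\bar E_k$ for the average of $E_k$ over the copies.

A *sweep* moves the batch through the block and back. At position $k$, the operator $\bar E_k$ becomes an average of commuting Pauli operators, so its eigenvalue can coherently control an operation on ancillas. A sweep of $\tilde O(1)$ copies costs $\tilde O(L)$ operations. It therefore suffices to read each block with $\tilde O(1)$ copies, $\tilde O(s)$ qubits and $\tilde O(L/\sqrt s)$ sweeps.

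We use two published tools. The first is the matrix Azuma inequality [24]: a sum of $j$ martingale differences on $\nu$ qubits, each of norm at most $a$, has expected squared norm $O(a^2j\nu)$. The second follows, where $A(t)=e^{iHt}Ae^{-iHt}$.

**Theorem 11 (Chen, Kastoryano and Gilyén [19]).** *Let $\{A\}$ be a set of jump operators, closed under adjoints, with $\sum\|A\|^2\le1$. Let $f(t)\propto e^{-t^2/\beta^2}$ have unit $L^2$ norm, and put*
$$\gamma(\omega)=e^{-(\beta\omega+1)^2/2},\qquad\hat A(\omega)=\frac1{\sqrt{2\pi}}\int f(t)e^{-i\omega t}A(t)\,dt .$$
*There is a Hermitian $G=\sum_A\iint b(t,t')A(t)^\dagger A(t')\,dt\,dt'$, with a kernel $b$ depending only on $\beta$ and $\iint|b|=O(1)$, such that*
$$\mathcal L(\rho)=-i[G,\rho]+\sum_A\int\gamma(\omega)\Big(\hat A\rho\hat A^\dagger-\tfrac12\{\hat A^\dagger\hat A,\rho\}\Big)d\omega$$
*annihilates $e^{-\beta H}$. Up to polylogarithmic factors, including in the inverse error, $e^{\mathcal L}$ can be implemented with controlled evolution under $H$ for time $O(\beta)$, and $O(1)$ ancillas, other gates and uses of a block encoding of the jumps.*

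### B.2 Reading a block without heating it

Take a batch $\Psi$ of $m_0=\lceil\delta^{-2}\rceil$ copies, on $\nu=m_0(n+2)$ qubits. Let $\Delta_k=(\bar E_k-x_k)^2$. For known indices $k_j$ and values $y_j\in[-1,1]$, with $K=\tilde O(1)$, define
$$H=\frac1K\sum_{j=1}^K(\bar E_{k_j}-y_j)^2 .$$
One sweep, with an ancilla in uniform superposition over $j$, block-encodes $H/4$. Evolution for time $t$ thus costs $\tilde O(1+|t|)$ sweeps [25]. We make all implementation errors inverse polynomially small and omit them below.

**Lemma 12 (Protected readout).** *Let $\mu$ be a distribution on $[L]$ such that $\sum_k\mu(k)\Delta_k\le2H+\zeta I$ and $\langle\Psi|H|\Psi\rangle\le\zeta$. From one batch, with $\tilde O(L/\sqrt s)$ sweeps and $\tilde O(s)$ qubits, one can obtain $z\in[-1,1]^L$ satisfying*
$$\mathbb E\sum_k\mu(k)|z_k-x_k|=O(\delta+\sqrt\zeta).$$

*Proof.* Set $\beta=\nu/\delta^2$, $\alpha=\delta/\beta$ and $J=\lceil\sqrt{\nu s}/\alpha^2\rceil$. For $\mathcal I\subseteq[L]$ and $p\in\{\pm1\}^{\mathcal I}$, let
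$$Q=\prod_{k\in\mathcal I}e^{-ip_k\bar E_k/2J},\qquad V(p)=e^{i\alpha H}Q,\qquad W=\sum_p|p\rangle\langle p|\otimes V(p)^J,$$
with the product in sweep order. Here $p_k$ is the $Z$ eigenvalue of a pointer qubit. Let $\Gamma=\int\gamma|\hat f|^2$, a positive absolute constant.

> **Algorithm 1.** Repeat the following $t_0=\lceil L/(s\delta^4)\rceil$ times on the same batch.
>
> 1. Put each $k$ in $\mathcal I$ independently with probability $s/L$. Attach pointers in $|+\rangle$ and a qutrit counter in $|0\rangle$, with cyclic shift $X$.
> 2. Apply $e^{\mathcal L}$ with jumps $A_\pm=\sqrt{\delta/2}\,(W\otimes X)^{\pm1}$.
> 3. Measure the counter, and measure $Y$ on each pointer. Set $o_k=2Y_k/(\delta\Gamma)$ if $k\in\mathcal I$ and the counter reads 1. Otherwise set $o_k=0$.
>
> Let $\hat s_k$ be $L/s$ times the average of $o_k$. Clip it to $[-\sin1,\sin1]$ and output its arcsine as $z_k$.

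Each round takes $\tilde O(\sqrt s)$ sweeps. Except with negligible probability, every $\mathcal I$ has size $\tilde O(s)$, and we abort otherwise.

*Energy stays low.* The jumps are block diagonal in the joint eigenbasis of $X$ and the pointers. After discarding these registers, a round is therefore a mixture of channels preserving $e^{-\beta H}$. Relative entropy to the Gibbs state cannot increase, so the average state $\rho$ after any number of rounds satisfies
$$\operatorname{Tr}\rho H\le\zeta+\nu/\beta=\zeta+\delta^2. \tag{10}$$

*The readout almost commutes with $H$.* Writing $Q_{<k}$ for a prefix of $Q$, we have
$$Q-I=\sum_{k\in\mathcal I}\big(\cos(\bar E_k/2J)-I\big)Q_{<k}-i\sum_{k\in\mathcal I}p_k\sin(\bar E_k/2J)\,Q_{<k}.$$
The first sum has norm at most $|\mathcal I|/8J^2$, and the second is a martingale for uniform $p$. Using also $\|Q-I\|\le2$, matrix Azuma gives $\mathbb E\|Q-I\|^2=O(\nu s/J^2)=O(\alpha^4)$. The same holds for every prefix, and conditional on $k\in\mathcal I$.

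Since $V$ commutes with its powers, for every integer $u$,
$$\|[V^u,H]\|\le\kappa:=\frac2\alpha\|V-I-i\alpha H\|,\qquad\mathbb E\kappa^2=O(\alpha^2). \tag{11}$$
By Plancherel's theorem, replacing $\hat A_+(\omega)$ by $\hat f(\omega)A_+$ on a round's input has expected squared $L^2(d\omega)$ error $O(\delta\beta^2\alpha^2)=O(\delta^3)$. Moreover, $e^{\mathcal L}=\mathrm{id}+\mathcal L+O(\delta^2)$. Hence the unnormalized branch with counter value 1 is $\delta\Gamma/2$ times the result of applying $W$, up to expected trace-norm error $O(\delta^2)$.

*Each pointer reads its component.* Let $V_k$ be $V$ with factor $k$ omitted. For a unit vector $v$, telescoping gives
$$\|V^Jv-e^{-ip_kx_k/2}V_k^Jv\|\le\frac1{2J}\sum_{u<J}\|(\bar E_k-x_k)V_k^uv\|+\|Q_{<k}-I\| .$$
In the comparison evolution, pointer $k$ has $\langle Y\rangle=\sin x_k$.

Condition on the past, let $\rho$ be the current batch state, and let $\tau$ be the average of $V^u\rho V^{-u}$ over $\mathcal I$, $p$ and $u<J$. The law of $V_k$ is that of $V$ conditional on $k\notin\mathcal I$, an event of probability at least $1/2$. The corresponding average state is thus at most $2\tau$. Consequently,
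$$\mathbb E[o_k\mid\text{past},\,k\in\mathcal I]=\sin x_k+O\big(\delta+\sqrt{\operatorname{Tr}\tau\Delta_k}\big).$$
By (10), (11) and the hypothesis on $\mu$, we have $\mathbb E\sum_k\mu(k)\operatorname{Tr}\tau\Delta_k=O(\zeta+\delta^2)$. The martingale fluctuation of $\hat s_k$ has variance $O(L/(st_0\delta^2))=O(\delta^2)$. Jensen's inequality and the bounded slope of the clipped arcsine finish the proof. ∎

To meet the hypothesis, draw $K=\lceil\nu/\delta^4\rceil$ independent indices $k_j$ from $\mu$. Let $y_j$ be the empirical mean of $E_{k_j}$ on $m_0$ fresh copies. Both conditions hold with
$$\zeta=\frac1{m_0}+\frac2K\sum_j(y_j-x_{k_j})^2+\Big\|\frac1K\sum_j\Delta_{k_j}-\sum_k\mu(k)\Delta_k\Big\| ,$$
and matrix Azuma gives $\mathbb E\zeta=O(\delta^2)$. We thus obtain expected error $O(\delta)$ under any distribution that we can sample.

### B.3 Making every component accurate

We run $R=\lceil\ln(10M^2)/\delta\rceil$ stages, each producing a vector $z^{(a)}$. At stage $a$, define
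$$w_k(u)=\exp\sum_{a'<a}|z_k^{(a')}-u|,\qquad Z_a=\sum_kw_k(x_k),\qquad\mathcal D(k)=w_k(x_k)/Z_a .$$
Although $\mathcal D$ depends on the unknown $x$, a gentle test in the spirit of [26] samples from an adequate substitute.

**Lemma 13 (Sampling difficult components).** *With $\tilde O(1)$ copies and sweeps, one can sample from a distribution $\mu$ such that $\mathbb E_{\mathcal D}\,e\le16\,\mathbb E_\mu e+O(\delta)$ for every $e:[L]\to[0,2]$.*

*Proof.* Take a batch $\Phi$ of $O(R^2/\delta^2)$ copies. In sweep $i=0,\dots,3R$, set $\lambda_i=2^i/(4Le^{2R})$. At position $k$, put $g=\min\{1,\lambda_iw_k(\bar E_k)\}$ and measure with Kraus operators $\sqrt g$ and $\sqrt{1-g}$. On the first outcome, stop and return $k$. If the process never stops, return 1.

Some sweep $i_*$ has $1/8<\lambda_{i_*}Z_a\le1/4$. Through that sweep, compare with classical coins of bias $\pi=\lambda_iw_k(x_k)$. Their biases sum to at most $1/2$, so they return $k$ with probability at least $\mathcal D(k)/16$.

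Since $\ln w_k$ is $R$-Lipschitz, Hoeffding's inequality gives
$$\|(g-\pi)\Phi\|\le\pi\big\|(e^{R|\bar E_k-x_k|}-1)\Phi\big\|\le\delta\pi .$$
Replacing one measurement by its coin therefore changes the stopping branch by at most $\delta\sqrt\pi$, and the continuing branch by at most $2\delta\pi$. Telescope with classical prefixes. The stopping errors have different records and are orthogonal, so the total vector error is at most $\delta\sqrt{\sum\pi}+2\delta\sum\pi\le2\delta$. The claim follows. ∎

Use this $\mu$ in Section B.2 to obtain $z^{(a)}$. Conditional on earlier stages, its expected error under $\mathcal D$ is $O(\delta)$. As $e^u\le1+4u$ on $[0,2]$, we get $\mathbb EZ_{R+1}\le Le^{O(\delta R)}$. By Markov's inequality, with probability at least $1-1/(10M)$,
$$\max_k\frac1R\sum_a|z_k^{(a)}-x_k|\le\frac{\ln(10ML)}R+O(\delta)=O(\delta).$$
Output twice the average of the $z^{(a)}$, and take a union bound over the blocks. Each of the $m$ blocks uses $\tilde O(1)$ copies, $\tilde O(s)$ qubits and $\tilde O(M+L^2/\sqrt s)$ operations. This proves Theorem 6. ∎
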